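# Best-of-Both-Worlds Contextual Bandits with Cross-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel selection, bidding in auctions and choosing among intermittently available servers can all be modeled as contextual bandits with cross-learning, in which one pull reveals the loss of the pulled arm under every context. When losses are stochastic, an arm that is optimal for some context is explored at no cost and contributes only bounded regret. When losses are adversarial, different policies attain regret $\tilde O(\sqrt{Kn})$ with $K$ arms and $n$ trials. We determine how far one policy can do both. We propose RCB, which knows neither the context distribution, the horizon nor the regime. On any context space its adversarial regret is $O(\sqrt{Kn}\ln K)$. Its stochastic regret is $O\big(\sum_j\Delta_j^{-1}\ln^2(K\min\{n,1/(q_j\Delta_j)\})\big)$, where $\Delta_j$ is the gap of arm $j$ and $q_j$ is the probability of a context for which it is optimal. The stochastic regret is therefore bounded when every arm is sometimes optimal. We also prove that the squared logarithm is necessary. On one fixed stochastic instance, every policy with adversarial regret $O(n^\alpha)$, $\alpha<1$, has regret $\Omega(\ln^2 n)$. Thus bounded regret is compatible with adversarial robustness, whereas logarithmic regret in general is not.

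## I. Introduction

An agent facing a sequence of decisions rarely knows whether its environment is stationary. A policy designed for stochastic losses can fail completely when the losses change, and a policy designed for the worst case can explore far more than is needed. Bubeck and Slivkins [4] asked for one policy that performs well in both situations. For the ordinary multi-armed bandit, the optimal rates $O(\ln n)$ and $O(\sqrt{Kn})$ are now known to be attainable together [5].

We study this question for contextual bandits in which the loss is a known function of the context and of the pulled arm's state. Sakulkar and Krishnamachari [1] analyzed the stochastic version of this model, whose feedback was later named cross-learning [2]. They observed that an arm which is optimal for some context is pulled a constant fraction of the time anyway. Those pulls inform all other contexts, so the arm causes only bounded regret. We call this *free exploration*.

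The adversarial version was solved up to logarithmic factors in [2], [3]. To our knowledge, the best-of-both-worlds question has remained open for this model. It has two parts: whether a robust policy can still explore for free, and what it must pay for the arms that are never optimal.

### A. Motivating Examples

*1) Sleeping bandits:* The context is the random set of available arms, and losses do not depend on it. If every arm is sometimes the best one available, all exploration is free.

*2) Channel selection under jamming:* In the example of [1], the context is the amount of data waiting and the state of a channel is its capacity. A jammer may make the capacities arbitrary, and the transmitter does not know whether one is present.

*3) Bidding in first-price auctions:* The context is the bidder's value and the arms are bid levels [2]. Whether a bid wins determines its payoff for every value. Competing bids need not be stationary.

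### B. Contributions

We propose the replay contextual bandit policy, RCB, and prove one inequality that holds for all losses and all comparators. It carries the idea of [1] over to adversarial losses: if the comparator uses an arm often, then the agent either observes that arm often or disagrees with the comparator often. The inequality gives bounded stochastic regret when every arm is sometimes optimal. It also gives guarantees under corruption and under a margin condition.

To handle the unknown context distribution, RCB charges each observed loss repeatedly, for a random number of trials determined by the contexts that arrive later. Its adversarial regret is $O(\sqrt{Kn}\ln K)$ at all times, with no factor logarithmic in $n$.

Finally, we prove that robustness raises the price of a never-optimal arm from $\ln n$ to $\ln^2 n$. For an arm that is optimal with small probability $q$, the price is of order $\ln^2(1/q)$. RCB attains both.

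### C. Organization

Section II reviews earlier work and Section III formulates the problem. Section IV develops the policy. Section V gives the upper and lower bounds, and Section VI treats continuous contexts with vanishing gaps. Section VII concludes. The longer proofs are in the appendices.

## II. Related Work

For finitely many contexts and stochastic losses, the DCB policy of [1] has regret that grows logarithmically only on account of arms that are never optimal. Bounded regret also occurs in structured bandits [9] and in linear contextual bandits [10]. None of these results covers adversarial losses.

For adversarial losses and i.i.d. contexts, Balseiro et al. [2] obtained $\tilde O(\sqrt{Kn})$ regret when the context distribution is known. Schneider and Zimmert [3] removed that assumption, improving earlier bounds for sleeping bandits [11], [12]. High-probability bounds and feedback graphs are treated in [6], [7]. These are worst-case guarantees, and they do not improve on stochastic instances. The lower bound $\Omega(\sqrt{Kn})$ for $n\ge K$ holds with a single context [8].

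Best-of-both-worlds policies are known for linear contextual bandits [15], with bounds polynomial in the dimension. Encoding arbitrary contexts makes that dimension equal to their number. The general reduction of [14] depends on the gap between whole hypotheses, which shrinks with the probability of the rarest context. The stochastic bounds in both works grow with $n$. Under full information, bounded stochastic regret is known to be compatible with robustness [16].

Auer and Chiang [17] showed that logarithmic stochastic regret conflicts with adversarial guarantees stronger than pseudo-regret. Our lower bound adapts their idea of changing an arm during a sparsely sampled window. Here the conflict already arises for pseudo-regret against an oblivious adversary, because the change can be hidden in one of many contexts.

Our policy borrows several tools. Its estimator is a form of geometric resampling [18]. Neu and Valko [11] used later trials as resamples to estimate availability probabilities, and we use them to resample the agent's own earlier decision rule. The resulting lag is handled in the spirit of delayed-feedback analyses [21]. The term $(1-p)\ln(1-p)$ in the regularizer comes from [19], and arm-dependent learning rates appear in [20], among others. The self-bounding argument is that of [5], [13].

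## III. Problem Formulation

There are $K\ge2$ arms and a measurable context space $\mathcal Y$. Each context $y$ has a known nonempty set $A(y)$ of available arms. A known function $g$ maps a context and a state to a loss in $[0,1]$. All maps are measurable. Trial $t$ proceeds as follows.

1. The environment chooses states $x_{1,t},\dots,x_{K,t}$, possibly at random and depending on earlier trials. Write $\ell_t(y,j)=g(y,x_{j,t})$.
2. A context $y_t$ is drawn from an unknown distribution $\nu$, independently of everything so far.
3. The agent sees $y_t$, pulls $a_t\in A(y_t)$ and observes $x_{a_t,t}$. It thereby learns the function $\ell_t(\cdot,a_t)$.

The state may be the loss function itself, so this includes the complete cross-learning model of [2].

A hypothesis is a map $h$ with $h(y)\in A(y)$. The (pseudo-)regret against $h$ is
$$R_n(h)=\mathbb E\sum_{t=1}^n\big[\ell_t(y_t,a_t)-\ell_t(y_t,h(y_t))\big].$$
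Given $h$, let $q_j=\nu\{y:h(y)=j\}$. Let $D_j$ be the expected number of trials $t\le n$ in which exactly one of $a_t$ and $h(y_t)$ equals $j$.

The *adversarial regime* makes no further assumption. In the *stochastic regime*, the state vectors are i.i.d. over trials. We then write $\theta(y,j)=\mathbb E\,\ell_t(y,j)$ and let $h^*(y)$ minimize $\theta(y,\cdot)$ over $A(y)$. We call $\Delta_1,\dots,\Delta_K\in(0,1]$ *gaps* if
$$\theta(y,i)-\theta(y,h^*(y))\ge\max\{\Delta_i,\Delta_{h^*(y)}\}$$
for almost every $y$ and every $i\in A(y)\setminus\{h^*(y)\}$. For a never-optimal arm, $\Delta_j$ can be taken to be its smallest suboptimality over the contexts.

In the *$\kappa$-corrupted regime*, the environment replaces stochastic losses $\ell_t^\circ$ by $\ell_t$ in step 1, subject to
$$\mathbb E\sum_t\int\max_j|\ell_t-\ell^\circ_t|\,d\nu\le\kappa/2.$$
A trial with $a_t\ne h^*(y_t)$ is counted in exactly two of the $D_j$. Hence, with $h=h^*$,
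$$R_n(h^*)\ge\tfrac12\sum_j\Delta_jD_j-\kappa. \tag{1}$$

Throughout, $C$ denotes an absolute constant that may change from line to line, $(u)_+=\max\{u,0\}$, and $1/0=\infty$.

## IV. Policies

### A. Naive Approach

DCB pulls the arm with the best confidence bound for the current context. With a single context it is a deterministic bandit policy, so an adversary can force linear regret. Its analysis of free exploration also relies on sample means concentrating around fixed values.

### B. Importance Weighting

One can run exponential weights in every context, dividing each observed loss by the overall probability of pulling that arm [2]. This probability depends on $\nu$. Moreover, with the usual tuning the pull probability of a poor arm decays too quickly for its estimate to stay accurate.

### C. New Policy

Let $H(p)=-p\ln p-(1-p)\ln(1-p)$ and $\sigma(u)=1/(1+e^{-u})$. RCB keeps cumulative loss estimates $L_t(y,j)$ and a temperature $\beta_{t,j}$ for each arm. The temperature rises fastest for arms that are rarely pulled. Each pull opens a *record*, whose loss is charged once per trial until the record is retired.

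**Algorithm 1: RCB**

Set $L_0=0$ and $\beta_{0,j}=0$. For $t=1,2,\dots$:

1. Set $z_t=3\ln(Kt)$, $\;b_{t,j}=\big(T_j(t-1)+z_t^2\big)^{-1/2}$ and $\beta_{t,j}=\beta_{t-1,j}+b_{t,j}$.
2. For each $y$, let $p_t(y,\cdot)$ be the distribution on $A(y)$ that minimizes
$$\sum_j\big[p_j\,L_{t-1}(y,j)-\beta_{t,j}H(p_j)\big]. \tag{2}$$
3. Observe $y_t$. Retire each active record $s<t$ with probability $p_s(y_t,a_s)$, using fresh randomness.
4. Pull $a_t\sim p_t(y_t,\cdot)$ and open record $t$.
5. Set $L_t=L_{t-1}+\tilde\ell_t$, where $\tilde\ell_t(y,j)$ is the sum of $\ell_s(y,j)$ over the active records $s\le t$ with $a_s=j$.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $T_j(t)$ | number of pulls of arm $j$ in the first $t$ trials |
| $h_j(y)$ | indicator of $h(y)=j$ |
| $w_{t,j}$ | pull probability $\int p_t(y,j)\,d\nu$ |
| $d_{t,j}$ | disagreement probability $\int\lvert p_t(y,j)-h_j(y)\rvert\,d\nu$; note $D_j=\mathbb E\sum_{t\le n}d_{t,j}$ |
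| $I_{s,t,j}$ | indicator that $a_s=j$ and record $s$ is active at the end of trial $t$ |
| $k_{t,j}$ | number of active records, $\sum_{s\le t}I_{s,t,j}$ |
| $\mathcal F_t$ | history through trial $t$, together with the states of trial $t+1$ |

If $|A(y)|\ge2$, the first-order conditions for (2) give
$$p_t(y,j)=\sigma\!\left(\frac{\lambda_t(y)-L_{t-1}(y,j)}{\beta_{t,j}}\right),\qquad j\in A(y), \tag{3}$$
where $\lambda_t(y)$ is the unique number that makes these probabilities sum to one.

The lifetime of record $s$ is geometric with mean $1/w_{s,a_s}$. It therefore supplies the importance weight without any estimate of $\nu$. The rules $p_s$ need only be evaluated at observed contexts, which can be done from the stored history.

## V. Regret Analysis of RCB

**Theorem 1 (Bound in terms of disagreements).** *For every environment, hypothesis $h$ and horizon $n$, RCB satisfies*
$$R_n(h)\le C\sum_{j=1}^K\Big(\Lambda_j\sqrt{D_j}+\Lambda_j^2\Big),\qquad \Lambda_j=\ln\Big(K\min\Big\{n,\frac{D_j+1}{q_j}\Big\}\Big).$$

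**Theorem 2 (Bound for adversarial losses).** *For every environment, hypothesis $h$ and horizon $n$, RCB satisfies $R_n(h)\le C\sqrt{Kn}\,\ln K$.*

The proofs, in Appendices B and C, use three lemmas from Appendix A. Each lemma concerns one arm $j$, whose index we omit.

**Lemma 1 (Free exploration).** *We always have $q\le w_t+d_t$. Moreover, for $u\le n$,*
$$\mathbb E\,(T(u)-2qu)_+\le D+1,\qquad \mathbb E\,(qu/2-T(u))_+\le D+1.$$

**Lemma 2 (Records).** *For $s\le u\le N$,*
$$\mathbb E\Big[\sum_{t=s}^NI_{s,t}\,\Big|\,\mathcal F_{s-1}\Big]=1-(1-w_s)^{N-s+1}, \tag{4}$$
$$w_s\,\mathbb E\Big[\sum_{t=u}^NI_{s,t}\,\Big|\,\mathcal F_u\Big]\le I_{s,u}, \tag{5}$$
$$\mathbb E\sum_{t=1}^N(k_t+2)^8\le CN. \tag{6}$$

**Lemma 3 (One-step decrease).** *Fix $y$ and write $p_t=p_t(y,j)$. For every $v\in[0,p_t]$,*
$$v-p_{t+1}\le v(1-p_{t+1})\frac{k_t+2}{\beta_{t+1}}+Ke^{-z_{t+1}}.$$

*Proof sketch of Theorem 1.* The regret attributed to an arm has three sources.

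*a) Regularization:* Raising the temperature has a cost proportional to the entropy of the decision rule.

*b) Lag:* A loss is charged under later decision rules than the one that incurred it.

*c) Unfinished records:* Some records are still active at the horizon.

Up to time $\tau=(D+1)/q$, these costs accumulate as they would for a never-optimal arm. After $\tau$, the comparator has used the arm more often than the agent has disagreed with it. Lemma 1 then makes the bounds for successive dyadic blocks decay geometrically. This is why $\tau$ replaces the horizon in the logarithm.

### A. Upper Bound on Regret

**Theorem 3 (Bound for stochastic losses).** *In the $\kappa$-corrupted regime with gaps $\Delta_j$, RCB satisfies*
$$R_n(h^*)\le C\big(\Psi+\sqrt{\kappa\Psi}\big),\qquad \Psi=\sum_{j=1}^K\frac1{\Delta_j}\ln^2\Big(K\min\Big\{n,\frac{1+\kappa}{q_j\Delta_j}\Big\}\Big).$$
*In particular, in the stochastic regime,*
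$$R_n(h^*)\le C\sum_{j:\,q_j=0}\frac{\ln^2(Kn)}{\Delta_j}+C\sum_{j:\,q_j>0}\frac1{\Delta_j}\ln^2\frac{K}{q_j\Delta_j}.$$

*Proof.* Fix an arm and $\varepsilon\in(0,1]$, and put $\Gamma=\ln(K\min\{n,1/(q\varepsilon)\})\ge\ln2$. Since $(D+1)/q\le(1+\varepsilon^2D)/(q\varepsilon^2)$, we have $\Lambda\le2\Gamma+\ln(1+\varepsilon^2D)$. Therefore
$$\Lambda\sqrt D+\Lambda^2\le\frac{\varepsilon D}2+\frac{3\Lambda^2}{2\varepsilon}\le\frac{\varepsilon D}2+\frac{12\Gamma^2+3\ln^2(1+\varepsilon^2D)}{\varepsilon}\le\varepsilon D+\frac{C\Gamma^2}{\varepsilon}.$$
The last step uses $3\ln^2(1+u)\le u/2+C$ for $u\ge0$.

Let $C_0\ge1$ be the constant of Theorem 1. Set $\rho=\min\{1/2,\sqrt{\Psi/\kappa}\}$ and use $\varepsilon_j=\rho\Delta_j/(2C_0)$ for arm $j$. Since $\Psi\ge2\ln^22$, we have $1/\rho\le2(1+\kappa)$. Each $\Gamma_j$ is thus at most a constant times the corresponding logarithm in $\Psi$. Theorem 1 and (1) give
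$$R_n(h^*)\le\frac\rho2\sum_j\Delta_jD_j+\frac{C\Psi}\rho\le\rho\big(R_n(h^*)+\kappa\big)+\frac{C\Psi}{\rho}.$$
Rearranging proves the claim. ∎

**Remark 1.** If every $q_j$ is positive, the bound does not depend on $n$. This holds for sleeping bandits with distinct means whenever each arm is the best available one with positive probability. The availabilities may be correlated across arms.

### B. Lower Bound

**Theorem 4 (Price of robustness).** *Let $\Delta_2,\dots,\Delta_K\in(0,1/4]$, and let $q_2,\dots,q_K\ge0$ have sum at most $1/2$. There is a stochastic instance on a countable context space, with these gaps and probabilities, that has the following property.*

*Let $\alpha\in[1/2,1)$ and $B\ge1$. Suppose that a policy, which may know $\nu$, satisfies $R_t(h)\le Bt^\alpha$ for all $t$, all $h$ and all state sequences fixed in advance. Put*
$$n_j=\min\Big\{n,\frac1{q_j\Delta_j^2}\Big\},\qquad J=\Big\{j\ge2:\ n_j\ge\big(e^{14}B/\Delta_j\big)^{4/(1-\alpha)}\Big\}.$$
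*Then its regret on the stochastic instance satisfies*
$$R_n(h^*)\ge\frac{1-\alpha}{51200}\sum_{j\in J}\frac{\ln^2n_j}{\Delta_j}.$$

The proof is in Appendix D. Take $\alpha=1/2$ and $B$ polynomial in $K$. The terms of Theorems 3 and 4 then agree up to a constant for every arm $j\ge2$ whose $n_j$ exceeds a fixed polynomial in $K/\Delta_j$.

**Remark 2.** With $q_2=\dots=q_K=0$, Theorem 4 gives regret $\Omega(\ln^2n)$ on an instance that does not depend on $n$. The counting argument of [1, Theorem 1] averages over the current context and does not depend on the number of contexts, so DCB has regret $O(\ln n)$ on this instance. The extra logarithm is therefore caused by robustness.

## VI. Continuous Contexts

Theorems 1–3 hold on arbitrary context spaces, with no quantization or smoothness. On a continuous space, however, the gaps often vanish near a decision boundary. Let $\mathrm{gap}(y)$ be the difference between the two smallest mean losses in $A(y)$, or $\infty$ if only one arm is available.

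**Theorem 5 (Bound under a margin condition).** *In the stochastic regime, suppose there are $\mu,\gamma>0$ with $\nu\{\mathrm{gap}(y)\le\varepsilon\}\le\mu\varepsilon^\gamma$ for all $\varepsilon\in(0,1]$. With $Q=K\ln^2(Kn)$, RCB satisfies*
$$R_n(h^*)\le C\Big(Q+Q^{\frac{1+\gamma}{2+\gamma}}(\mu n)^{\frac1{2+\gamma}}\Big).$$

*Proof.* Write $R=R_n(h^*)$. Splitting the disagreements according to whether $\mathrm{gap}(y_t)\le\varepsilon$ gives $\sum_jD_j\le2(n\mu\varepsilon^\gamma+R/\varepsilon)$. By Theorem 1 and the Cauchy–Schwarz inequality,
$$R\le C\big(\sqrt{Qn\mu\varepsilon^\gamma}+\sqrt{QR/\varepsilon}+Q\big).$$
Hence $R\le C(\sqrt{Qn\mu\varepsilon^\gamma}+Q/\varepsilon)$. Choose $\varepsilon=\min\{1,(Q/(\mu n))^{1/(2+\gamma)}\}$. ∎

## VII. Conclusion

The free exploration identified in [1] survives the requirement of adversarial robustness, even when the context distribution is unknown. Arms that are never optimal become more expensive, at $\ln^2n$ in place of $\ln n$, and this increase is unavoidable in general.

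Three questions remain. Our lower bound uses infinitely many contexts, so it does not determine the best rate for a fixed finite number of them. Our adversarial bound exceeds the lower bound of [8] by a factor of order $\ln K$. Finally, our guarantees concern pseudo-regret, and we do not give high-probability versions.

## References

[1] P. Sakulkar and B. Krishnamachari, "Stochastic contextual bandits with known reward functions," arXiv:1605.00176, 2016.

[2] S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni, and J. Schneider, "Contextual bandits with cross-learning," NeurIPS, 2019.

[3] J. Schneider and J. Zimmert, "Optimal cross-learning for contextual bandits with unknown context distributions," NeurIPS, 2023.

[4] S. Bubeck and A. Slivkins, "The best of both worlds: Stochastic and adversarial bandits," COLT, 2012.

[5] J. Zimmert and Y. Seldin, "Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits," JMLR, 2021.

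[6] R. Huang and Z. Huang, "High probability bound for cross-learning contextual bandits with unknown context distributions," arXiv:2410.04080.

[7] R. Huang and Z. Huang, "Nearly tight bounds for cross-learning contextual bandits with graphical feedback," arXiv:2502.04678.

[8] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, "The nonstochastic multiarmed bandit problem," SIAM J. Comput., 2002.

[9] T. Lattimore and R. Munos, "Bounded regret for finite-armed structured bandits," NIPS, 2014.

[10] B. Hao, T. Lattimore, and C. Szepesvári, "Adaptive exploration in linear contextual bandit," AISTATS, 2020.

[11] G. Neu and M. Valko, "Online combinatorial optimization with stochastic decision sets and adversarial losses," NIPS, 2014.

[12] A. Saha, P. Gaillard, and M. Valko, "Improved sleeping bandits with stochastic action sets and adversarial rewards," ICML, 2020.

[13] C.-Y. Wei and H. Luo, "More adaptive algorithms for adversarial bandits," COLT, 2018.

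[14] C. Dann, C.-Y. Wei, and J. Zimmert, "A blackbox approach to best of both worlds in bandits and beyond," COLT, 2023.

[15] Y. Kuroki, A. Rumi, T. Tsuchiya, F. Vitale, and N. Cesa-Bianchi, "Best-of-both-worlds algorithms for linear contextual bandits," AISTATS, 2024.

[16] J. Mourtada and S. Gaïffas, "On the optimality of the Hedge algorithm in the stochastic regime," JMLR, 2019.

[17] P. Auer and C.-K. Chiang, "An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits," COLT, 2016.

[18] G. Neu and G. Bartók, "An efficient algorithm for learning with semi-bandit feedback," ALT, 2013.

[19] J. Zimmert, H. Luo, and C.-Y. Wei, "Beating stochastic and adversarial semi-bandits optimally and simultaneously," ICML, 2019.

[20] T. Jin, J. Liu, and H. Luo, "Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms," NeurIPS, 2023.

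[21] N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora, "Delay and cooperation in nonstochastic bandits," COLT, 2016.

## Appendix A. Proofs of the Lemmas

The quantities $p_t,\beta_t,w_t,d_t$ and $\ell_t$ are all $\mathcal F_{t-1}$-measurable.

*Proof of Lemma 1.* The triangle inequality gives $|w_t-q|\le d_t$. Let $S$ be the number of trials $t\le u$ with $h(y_t)=j$. Then $S$ is binomial with mean $qu$ and variance at most $qu$, and $\mathbb E|T(u)-S|\le D$. If $qu=0$, both claims follow at once.

Otherwise, use $(v-c)_+\le v^2/(4c)$, which holds for all real $v$ and $c>0$. It gives $\mathbb E(S-2qu)_+\le1/4$ and $\mathbb E(qu/2-S)_+\le1/2$. Adding $D$ completes the proof. ∎

*Proof of Lemma 2.* Each new context is independent of the past. Hence, for $t\ge s$,
$$\mathbb E[I_{s,s}\mid\mathcal F_{s-1}]=w_s,\qquad \mathbb E[I_{s,t+1}\mid\mathcal F_t]=(1-w_s)I_{s,t}.$$
Summing geometric series gives (4) and (5).

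For (6), let $M_r=\mathbb E\sum_{t=1}^N\binom{k_t}r$, so that $M_0=N$. Any set of $r\ge1$ active records has a newest member $s$, and its other members were active at the end of trial $s-1$. Thus
$$\binom{k_t}{r}\le\sum_{s\le t}I_{s,t}\binom{k_{s-1}}{r-1}.$$
Sum over $t$ and apply (4). As $k_0=0$, we obtain
$$M_r\le\mathbb E\sum_{s=1}^N\binom{k_{s-1}}{r-1}\le M_{r-1}.$$
So $M_r\le N$ for all $r$. The polynomial $(k+2)^8$ is a fixed linear combination of $\binom k0,\dots,\binom k8$, which proves (6). No independence between different records is used. ∎

*Proof of Lemma 3.* If $j\notin A(y)$ or $|A(y)|=1$, then $p_{t+1}=p_t$ and there is nothing to prove. Otherwise, for $i\in A(y)$, write $p_t(y,i)=\sigma(\phi_i)$ and $p_{t+1}(y,i)=\sigma(\phi_i')$. Put $z=z_{t+1}$, $b_i=b_{t+1,i}$ and $\delta=\lambda_{t+1}(y)-\lambda_t(y)$. Then $b_iz\le1$, and (3) gives
$$(\beta_{t,i}+b_i)\phi'_i=\beta_{t,i}\phi_i+\delta-\tilde\ell_t(y,i).$$

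Suppose first that $\delta\le-1$. The right side is at most $\beta_{t,i}\phi_i-b_iz$, so $\phi'_i\le\max\{\phi_i,-z\}$ for every $i$. No probability increases by more than $e^{-z}$. Since the probabilities sum to one, none decreases by more than $Ke^{-z}$, and the claim follows.

Suppose now that $\delta>-1$. As $\tilde\ell_t(y,j)\le k_t$, the right side for $i=j$ is at least $\beta_{t,j}\phi_j+b_jz-(k_t+2)$. Hence
$$\phi'_j\ge\min\{\phi_j,z\}-\frac{k_t+2}{\beta_{t+1,j}}.$$
Let $v'=\min\{v,\sigma(z)\}$, so that $v-v'\le e^{-z}$. If $v'\le p_{t+1}$, we are done. Otherwise $v'=\sigma(\phi)$ for some $\phi\le\min\{\phi_j,z\}$, and
$$v'-p_{t+1}=v'(1-p_{t+1})\big(1-e^{\phi'_j-\phi}\big)\le v(1-p_{t+1})\frac{k_t+2}{\beta_{t+1,j}}.\qquad∎$$

## Appendix B. Proof of Theorem 1: Bound in Terms of Disagreements

Let $r_{s,j}=\int(p_s(y,j)-h_j(y))\,\ell_s(y,j)\,d\nu$. Then $R_n(h)=\mathbb E\sum_{j}\sum_{s\le n}r_{s,j}$ and $r_{s,j}\le w_{s,j}$. By (4),
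$$R_n(h)\le\sum_j\mathbb E\sum_{s\le t\le n}I_{s,t,j}\,r_{s,j}+\sum_j\mathrm{Tail}_j,$$
where
$$\mathrm{Tail}_j=\mathbb E\sum_{s\le n}w_{s,j}(1-w_{s,j})^{n-s+1}.$$
Add and subtract $p_{t+1}(y,j)$ inside $r_{s,j}$. Since losses lie in $[0,1]$, the first sum is at most
$$\mathbb E\int\sum_{t\le n}\sum_j\big(p_{t+1}(y,j)-h_j(y)\big)\tilde\ell_t(y,j)\,d\nu+\sum_j\mathrm{Lag}_j, \tag{7}$$
where
$$\mathrm{Lag}_j=\mathbb E\sum_{s\le t\le n}I_{s,t,j}\int\big(p_s(y,j)-p_{t+1}(y,j)\big)_+d\nu.$$

Fix $y$ and let $F_t$ be the objective (2). Because $p_t$ minimizes $F_t$,
$$F_{t+1}(p_{t+1})\ge F_t(p_t)+\sum_j\big[p_{t+1}(y,j)\tilde\ell_t(y,j)-b_{t+1,j}H(p_{t+1}(y,j))\big].$$
Also $F_1(p_1)=-\sum_jb_{1,j}H(p_1(y,j))$. Since $H(0)=H(1)=0$, we have $F_{n+1}(p_{n+1})\le L_n(y,h(y))$. Summing over $t$ bounds the integrand in (7) by $\sum_j\sum_{t=1}^{n+1}b_{t,j}H(p_t(y,j))$. The term $t=n+1$ is at most one for each arm. Therefore
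$$R_n(h)\le\sum_j\big(1+\mathrm{Pen}_j+\mathrm{Lag}_j+\mathrm{Tail}_j\big), \tag{8}$$
where
$$\mathrm{Pen}_j=\mathbb E\sum_{t\le n}b_{t,j}\int H(p_t(y,j))\,d\nu.$$

We now fix an arm and omit its index. Put $G=D+1$ and $\tau=G/q\in[1,\infty]$, so that $\Lambda=\ln(K\min\{n,\tau\})\ge\ln2$. Ranges of trials beyond $\tau$ are empty when $q=0$.

*a) Regularization.* Use the symmetry of $H$, the bound $H(p)\le p\ln(e/p)$, and the tangent to this concave function at $e^{-c}$. For every $c\ge0$ they give
$$H(p)\le c\min\{p,1-p\}+e^{-c}. \tag{9}$$

Let $m_t=\int\min\{p_t,1-p_t\}\,d\nu\le\min\{w_t,d_t\}$. Define $X_t=\mathbb 1\{a_t=j\}\,m_t/w_t$, with $X_t=0$ if $w_t=0$. Then $X_t\le\mathbb 1\{a_t=j\}$ and $\mathbb E[X_t\mid\mathcal F_{t-1}]=m_t$. Taking $c=z_t$ in (9) gives
$$\mathrm{Pen}\le1+\mathbb E\sum_{t\le n}\frac{z_tX_t}{\sqrt{T(t-1)+1}}.$$

Consider a range $U<t\le N$ with $N\le n$, and let $X$ be the sum of $X_t$ over it. Then $\mathbb EX\le D$. Since $T(t-1)+1\ge T(U)+X_{U+1}+\dots+X_t$,
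$$\sum_{t=U+1}^N\frac{X_t}{\sqrt{T(t-1)+1}}\le2\sqrt{T(U)+X}-2\sqrt{T(U)}\le\frac{2X}{\sqrt{T(U)+X}}, \tag{10}$$
where the last expression is read as zero if $X=0$.

For $U=0$, the expectation of (10) is at most $2\sqrt G$. The trials $t\le\min\{n,\lceil\tau\rceil\}$ have $z_t\le6\Lambda$, so they contribute at most $C\Lambda\sqrt G$.

For $U\ge\tau$, let $W=(qU/2-T(U))_+$. The right side of (10) increases with $X$, so it is at most $2(X+W)/\sqrt{qU/2}$. By Lemma 1, its expectation is at most $C\sqrt{G\tau/U}$. Cover the remaining trials by ranges $(U,2U]$ with $U=2^i\lceil\tau\rceil$, $i\ge0$. The $i$-th range contributes at most $C(\Lambda+i)2^{-i/2}\sqrt G$. Hence
$$\mathrm{Pen}\le C\Lambda\sqrt G. \tag{11}$$

*b) Lag.* Fix $s$ and $y$, and let $v_u=\min_{s\le r\le u}p_r$. Then
$$(p_s-p_{t+1})_+\le v_s-v_{t+1}=\sum_{u=s}^t(v_u-p_{u+1})_+.$$
The product $v_u(1-p_{u+1})$ is at most $p_s$. Considering the cases $h_j=0$ and $h_j=1$ shows that it is also at most $|p_u-h_j|+|p_{u+1}-h_j|$. Lemma 3 therefore gives
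$$\int(p_s-p_{t+1})_+\,d\nu\le\sum_{u=s}^t\Big[\min\{w_s,\,d_u+d_{u+1}\}\frac{k_u+2}{\beta_{u+1}}+Ke^{-z_{u+1}}\Big].$$

By (4), the second term in the bracket contributes at most $\sum_{u\ge1}uKe^{-z_{u+1}}\le1$ to $\mathrm{Lag}$. The first term is $\mathcal F_u$-measurable, so (5) yields
$$\mathrm{Lag}\le1+\mathbb E\sum_{u\le n}\frac{(k_u+2)^2\,\xi_u}{\beta_{u+1}}, \tag{12}$$
where
$$\xi_u=\frac1{k_u+2}\sum_{s\le u}I_{s,u}\min\Big\{1,\frac{d_u+d_{u+1}}{w_s}\Big\}\in[0,1].$$
Terms with $w_s=0$ are omitted, since then $I_{s,u}=0$ almost surely.

Free exploration enters here. From $q\le w_s+d_s$ we get $q\min\{1,c/w_s\}\le c+d_s$ for all $c\ge0$. Consequently
$$q\,\xi_u\le d_u+d_{u+1}+\sum_{s\le u}I_{s,u}d_s.$$
Summing over $u$, and using (4) and $d_{n+1}\le1$, gives
$$q\,\mathbb E\sum_{u\le n}\xi_u\le3G. \tag{13}$$

Let $U\le n$ be a power of two, and consider the block of trials $u\le n$ with $U\le u<2U$. Write $\langle Y\rangle=U^{-1}\mathbb E\sum_uY_u$, with the sum taken over this block. This is integration against a measure of mass at most one. The increments $b_t$ are nonincreasing, so $\beta_{u+1}\ge(u+1)b_{u+1}$. On the block,
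$$\frac1{\beta_{u+1}}\le\frac{\sqrt{T(u)}+6\ln(KU)}U. \tag{14}$$

Put $\eta=\min\{1,\tau/U\}$ and $W_u=(T(u)-2qu)_+$, so that $\sqrt{T(u)}\le2\sqrt{qU}+\sqrt{W_u}$. By (6), (13) and Lemma 1,
$$\langle(k+2)^8\rangle\le C,\qquad\langle\xi\rangle\le3\eta,\qquad\langle W\rangle\le G.$$
Since $\xi\le1$, Hölder's inequality gives
$$\langle(k+2)^2\xi\rangle\le\langle(k+2)^8\rangle^{1/4}\langle\xi\rangle^{3/4}\le C\eta^{3/4},$$
$$\langle(k+2)^2\xi\sqrt W\rangle\le\langle(k+2)^8\rangle^{1/4}\langle\xi\rangle^{1/4}\langle W\rangle^{1/2}\le C\eta^{1/4}\sqrt G.$$
As $qU\eta\le G$, the block contributes at most $C\eta^{1/4}(\sqrt G+\ln(KU))$ to (12).

There are at most $C\Lambda$ blocks with $U\le\tau$, and each contributes at most $C(\sqrt G+\Lambda)$. Over the later blocks, $\eta^{1/4}$ decays geometrically while $\ln(KU)$ grows linearly, so together they contribute at most $C(\sqrt G+\Lambda)$. Hence
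$$\mathrm{Lag}\le C\Lambda(\sqrt G+\Lambda). \tag{15}$$

*c) Unfinished records.* Put $i=n-s+1$. For $w\in[0,1]$ we have $w(1-w)^i\le1/i$ and $w^2(1-w)^i\le1/i^2$. The terms with $i\le\lceil\tau\rceil$ therefore sum to at most $C\Lambda$. For the others, $1\le(w_s+d_s)/q$ gives
$$w_s(1-w_s)^i\le\frac1q\Big(\frac1{i^2}+\frac{d_s}i\Big).$$
Their expected sum is at most $(1+D)/(q\tau)=1$. Thus $\mathrm{Tail}\le C\Lambda$.

Substitute this bound, (11) and (15) into (8). Since $\sqrt G\le\sqrt D+1$ and $\Lambda\ge\ln2$, the theorem follows. ∎

## Appendix C. Proof of Theorem 2: Bound for Adversarial Losses

We bound the terms of (8) differently. Appendix B already gives $\sum_j\mathrm{Tail}_j\le CK\ln(Kn)$.

For the lag, use $\xi_u\le1$ in (12). By (6), (14) and the Cauchy–Schwarz inequality, block $U$ contributes at most $C(\langle T_j\rangle^{1/2}+\ln(KU))$ for arm $j$. Since $\sum_j\langle T_j\rangle\le2U$, summing over arms and blocks gives
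$$\sum_j\mathrm{Lag}_j\le C\big(\sqrt{Kn}+K\ln^2(Kn)\big).$$

For the regularization, take $c=\ln\big(n/(T_j(t-1)+1)\big)$ in (9) and use $\min\{p,1-p\}\le p$. Then
$$\mathrm{Pen}_j\le\mathbb E\Big[\sum_{i=1}^{T_j(n)}\frac{\ln(n/i)}{\sqrt i}+\sqrt{T_j(n)+1}\Big]\le\mathbb E\Big[f(T_j(n))+\sqrt{T_j(n)+1}\Big],$$
where
$$f(N)=\int_0^N\frac{\ln(n/u)}{\sqrt u}\,du=2\sqrt N\big(\ln(n/N)+2\big).$$
The integrand decreases on $(0,n]$, so $f$ is concave there. Hence $\sum_jf(T_j(n))\le Kf(n/K)=2\sqrt{Kn}(\ln K+2)$. Altogether,
$$R_n(h)\le C\big(\sqrt{Kn}\ln K+K\ln^2(Kn)\big).$$

If $n\le K\ln^2K$, the theorem follows from $R_n(h)\le n$. Otherwise write $n=Ku^2$ with $u>\ln K$. Then
$$K\ln^2(Kn)\le8K(\ln^2K+\ln^2u)\le CKu\ln K=C\sqrt{Kn}\ln K.\qquad∎$$

## Appendix D. Proof of Theorem 4: Price of Robustness

*a) The instance.* Put $q_1=1-\sum_{j\ge2}q_j\ge1/2$. A state is a function $x:\mathcal Y\to[0,1]$, and $g(y,x)=x(y)$. All arms are always available. There are two kinds of contexts.

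- For each $j\ge2$ there is a special context of probability $q_j$. In it, arm $j$ has loss $0$ and all other arms have loss $1$.
- For each $i\ge1$ there is a group of $2^i$ ordinary contexts, each of probability $q_14^{-i}$. In these, arm $1$ has loss $1/2$. Each arm $j\ge2$ has Bernoulli losses of mean $1/2+\Delta_j$, independent over contexts, arms and trials.

With $\Delta_1=\min_{j\ge2}\Delta_j$, this instance has the required gaps and probabilities. Denote its law by $\mathbb P_0$.

*b) One window.* Fix $j\ge2$ and write $\Delta=\Delta_j$. Let $t$ be an integer such that $\zeta=\Delta t^{1-\alpha}/B\ge e^{14}$. Let $N$ be the number of pulls of arm $j$ in the window $(t,16t]$. We claim that
$$\mathbb E_0N\ge\frac{\ln\zeta}{800\Delta^2}. \tag{16}$$
Set $i=\lfloor\log_4(\zeta/18)\rfloor$ and $m=\lfloor i/(100\Delta^2)\rfloor$. Then $i\ge\frac12\ln\zeta\ge7$ and $m\ge i/(200\Delta^2)$. It suffices to show that $\mathbb P_0(N\ge m)\ge1/2$. Suppose instead that $\mathbb P_0(N<m)>1/2$.

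For $y$ in group $i$, let $\mathbb P_y$ be the law obtained by changing the mean loss of arm $j$ at $y$ to $1/2-\Delta$ during the window. Its states can be drawn in advance, so the assumed regret bound applies to it.

The states of arm $j$ observed in the window may be generated by reading successive entries of an i.i.d. list. The event $\{N<m\}$ depends on this list only through its first $m$ entries. All other randomness has the same law under $\mathbb P_y$ and $\mathbb P_0$. Let $Z_y$ be the likelihood ratio of those $m$ entries. Under $\mathbb P_0$, the variables $Z_y$ are independent and have mean one, and
$$\mathbb E_0Z_y^2=\Big(1+\frac{4\Delta^2}{1/4-\Delta^2}\Big)^m\le e^{22\Delta^2m}\le e^{0.22i}.$$
By the Cauchy–Schwarz inequality,
$$\Big|2^{-i}\sum_y\mathbb P_y(N<m)-\mathbb P_0(N<m)\Big|\le\sqrt{2^{-i}e^{0.22i}}\le\frac14.$$
So some $y$ in the group has $\mathbb P_y(N<m)\ge1/4$. Its probability under $\nu$ is $\rho\ge4^{-i}/2$.

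Let $N_u$ count the pulls of $j$ in the window before trial $u$. The context $y_u$ is independent of $N_u$. Summing over the trials $u$ of the window,
$$\sum_u\mathbb P_y(y_u=y,\,a_u\ne j)\ge\sum_u\big[\rho\,\mathbb P_y(N_u<m)-\mathbb P_y(a_u=j,\,N_u<m)\big]\ge\frac{15\rho t}4-m.$$

Let $h'$ agree with $h^*$ except that $h'(y)=j$. Under $\mathbb P_y$, contexts other than $y$ contribute nonnegative regret against $h'$. The first $t$ trials contribute at least $-\Delta\rho t$. In the window, each failure to pull $j$ at $y$ costs at least $\Delta$ in expectation. Therefore
$$R_{16t}(h')\ge\Delta\Big(\frac{15\rho t}4-m-\rho t\Big)\ge2\rho\Delta t-\Delta m.$$

Here $2\rho\Delta t\ge4^{-i}\zeta Bt^\alpha\ge18Bt^\alpha$. Also $\Delta m\le\zeta/\Delta=t^{1-\alpha}/B\le Bt^\alpha$. Thus $R_{16t}(h')\ge17Bt^\alpha>B(16t)^\alpha$, a contradiction. This proves (16).

*c) Summing over windows.* Let $j\in J$, so that $n_j\ge e^{112}$. Consider the powers $t$ of $16$ with $\sqrt{n_j}\le t\le n_j/2000$. There are at least $(\ln n_j)/8$ of them, and their windows are disjoint and end before trial $n$. By the definition of $J$, each has $\zeta\ge e^{14}n_j^{(1-\alpha)/4}$.

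The expected number of occurrences of the special context of arm $j$ in such a window is
$$15tq_j\le\frac{15}{2000\Delta_j^2}\le\frac{\ln\zeta}{1600\Delta_j^2}.$$
Under $\mathbb P_0$, every other pull of arm $j$ costs at least $\Delta_j$ in expectation. By (16), the pulls of arm $j$ in this window contribute regret at least
$$\frac{\ln\zeta}{1600\Delta_j}\ge\frac{(1-\alpha)\ln n_j}{6400\Delta_j}.$$
Summing over the windows and over $j\in J$ completes the proof. ∎
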